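\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\Lcal{\mathcal L}
\def\Rcal{\mathcal R}
\def\Ucal{\mathcal U}
\def\Vcal{\mathcal V}
\def\Xcal{\mathcal X}
\def\Zcal{\mathcal Z}
\def\bI{\mathbf I}
\def\KL{{\rm KL}}
\def\TV{{\rm TV}}
\def\Var{{\rm Var}}
\def\tr{{\rm tr}}

\begin{document}
\title{Token Geometry at Local Minimizers of Token Prediction: \\ Predictability, Dimension, and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Token prediction with a softmax head ties the distance between two token embeddings to the Hellinger distance between their context distributions. The existing form of this link, due to Wang (2026), has remainder $\sqrt{\epsilon_p/p_m}$, where $\epsilon_p$ is the prediction error and $p_m$ is the smaller token frequency. It is therefore uninformative for every token rarer than the prediction error. We show that, once the model is trained, neither a small error nor a large frequency is needed. Under the same curvature condition, at every local minimizer of the population loss with an output bias, the remainder can be replaced by a term of order $\{k\log(d/p_m)/s\}^{1/4}$. Here $d$ is the vocabulary size, $s$ is the embedding dimension, and $1/k$ is the probability of the two tokens in the contexts where they typically occur. The rest of the language may be fitted poorly. A matching construction shows that this rate is optimal, including the exponent and the logarithm. We also prove that tokens with the same context distribution receive exactly the same embedding, extend the analysis to approximate minimizers and to models without curvature, and obtain exact recovery of token communities with no condition on the prediction error.
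\end{abstract}

\section{Introduction}
\label{sc:intro}

A language model is trained to predict a token from its context, and its token embeddings are then used as a measure of meaning. According to the distributional hypothesis, this use is justified if nearby embeddings correspond to tokens that occur in similar contexts \citep{lenci2023}. Two features of language make such a correspondence hard to establish. Almost all token types are rare, and the embedding dimension is so much smaller than the vocabulary that the model cannot be expected to fit the language exactly \citep{yang2018}.

Several lines of work describe what a softmax head learns. \cite{oyama2023} use its exponential-family structure to relate the norm of an embedding to information gain. \cite{zhu2021} and \cite{zhao2024} characterize embeddings under unconstrained features, mainly when the dimension is at least the number of classes. \cite{nielsen2026} bound the dissimilarity between the representations of two models by a distance between their logits. \cite{zucchet2026} show that the dimension needed to represent all distributions on $k$ tokens is of order $k$, with an additional logarithmic factor in their robust construction. The closest work is \cite{wang2026}, which compares embedding distances directly with the population distribution of contexts.

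To state that result, let $E_v\in\RR^s$ be the embedding of token $v$ in a vocabulary of size $d$, and put $D_E=\|E_{v_1}-E_{v_2}\|^2$. Let $\Gamma_h(v_1,v_2)$ be the squared Hellinger distance between the distributions of the context given $v_1$ and given $v_2$. Theorem~1 of \cite{wang2026} shows that, if a certain log-partition function has curvature between $b_\Theta^2$ and $B_\Theta^2$, then
\begin{equation}
\label{eq:compare}
\sqrt{1-e^{-b_\Theta^2D_E/8}}-\Rcal\ \le\ \sqrt{\Gamma_h(v_1,v_2)}\ \le\ \sqrt{1-e^{-B_\Theta^2D_E/8}}+\Rcal
\end{equation}
with $\Rcal=\sqrt{\epsilon_p/p_m}$. Here $\epsilon_p$ is the population prediction error and $p_m$ is the smaller of the two token frequencies. Both inequalities are trivial unless $p_m>\epsilon_p$, and fewer than $1/\epsilon_p$ token types can be that frequent. With an error of $0.1$ nats, the comparison covers at most nine token types. Does token prediction recover the geometry of the others?

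Our first result shows that it does, provided that they are predictable and the dimension is large enough. Informally, a token is $(k,\delta)$-predictable if, in all but a fraction $\delta$ of its occurrences, its conditional probability given the context is at least $1/k$. The word ``Lumpur'' is rare, for example, but it is highly predictable. We prove that at every local minimizer of the population loss with an output bias, \eqref{eq:compare} holds for two such tokens with
$$
\Rcal=\min\left\{\sqrt{\epsilon_p\over p_m},\ \ 2\left(\delta+{4B_\Theta\over b_\Theta}\sqrt{k\log(d/p_m)\over s-1}\right)^{1/2}\right\}.
$$
The second entry does not involve the prediction error, and the frequency appears in it only through a logarithm. No low-rank or sparsity condition is placed on the other tokens. For the head without a bias, which is the one analyzed by \cite{wang2026}, the bound holds with $k=1/p_m$ and $\delta=0$, so the prediction error is removed there as well.

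The result follows from a guarantee for individual tokens, which also applies to approximate minimizers and has versions that need no curvature. We further show that the lower inequality in \eqref{eq:compare} has a counterpart with no additive remainder. In particular, tokens with the same context distribution have exactly the same embedding, whatever their frequencies and whatever the prediction error.

Our second set of results shows that the new remainder cannot be improved. We construct local minimizers with bounded curvature at which two predictable tokens share an embedding while $\Gamma_h$ is of order $\min\{1,\sqrt{k\log(d/p_m)/s}\}$. The dimension needed for geometry recovery at all local minimizers is therefore of order $k\log(d/p_m)$. A dimension of order $k$ remains necessary at global minimizers. As an application, we obtain exact community recovery from a condition on the dimension, where the earlier guarantee required $\epsilon_p<1/d$.

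The proofs build on two known ideas. The first comes from low-rank optimization \citep{burer2003}, where a residual is bounded by testing the Hessian along a simultaneous perturbation of both factors. \cite{ha2020} use such a test to bound the operator norm of the gradient, and \cite{mei2017} obtain an optimality gap of order $1/(s-1)$ for rank-$s$ factorizations of semidefinite programs. The second is the control of a posterior distribution through Hellinger affinities and square roots of prior masses \citep{walker2004}. We localize the Hessian test to one token and its own contexts, where the token frequency cancels. The cost of the test is then a posterior variance, which the second idea controls even on very rare sets of contexts.

\section{Geometry at Local Minimizers}
\label{sc:geometry}

\subsection{Token Prediction and Contextual Distributions}

Let $(X,V)$ be a context and its target token. The token takes values in a vocabulary $\Vcal$ of size $d\ge3$. The context, which includes the target position, takes values in a finite set $\Xcal$ of any size. We write $p(x)$ and $p(v)$ for the marginal probabilities, all assumed positive, $p(v|x)$ for the conditional token distribution, and $p_v(x)=\PP(X=x|V=v)$ for the contextual distribution of $v$. With $H^2(f,g)=1-\sum_x\sqrt{f(x)g(x)}$, the contextual dissimilarity is $\Gamma_h(v_1,v_2)=H^2(p_{v_1},p_{v_2})$.

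A model of dimension $s\ge2$ consists of embeddings $E_v\in\RR^s$, biases $\beta_v\in\RR$, and contextual representations $\Theta(x)\in\RR^s$. Its prediction and its population loss are
$$
\hat p(v|x)={\exp(E_v^T\Theta(x)+\beta_v)\over Z(x)}\quad{\rm and}\quad \Lcal(E,\beta,\Theta)=\EE\left[\KL\big(p(\cdot|X);\hat p(\cdot|X)\big)\right],
$$
where $Z(x)$ normalizes over $\Vcal$. As in Section~2 of \cite{wang2026}, the encoder is unrestricted, so each $\Theta(x)$ is a free parameter. The theory in that paper takes $\beta=0$, while its simulations include a bias. Without a bias, two tokens with the same embedding must have the same fitted frequency. We treat both heads.

Define the fitted frequency $\hat p(v)=\EE\,\hat p(v|X)$ and the fitted contextual distribution $\hat p_v(x)=\hat p(v|x)p(x)/\hat p(v)$. Writing $\tilde p(x)=p(x)/Z(x)$, we have
$$
\hat p_v(x)=e^{E_v^T\Theta(x)-A(E_v)}\tilde p(x),\qquad A(e)=\log\sum_xe^{e^T\Theta(x)}\tilde p(x).
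$$
Under $\hat p_v$, the representation $\Theta$ has mean $\nabla A(E_v)$ and covariance $\nabla^2A(E_v)$. Summing $\sqrt{\hat p_u\hat p_v}$ over contexts gives
\begin{equation}
\label{eq:jensen}
H^2(\hat p_u,\hat p_v)=1-e^{-J(u,v)},\qquad J(u,v)={A(E_u)+A(E_v)\over2}-A\left({E_u+E_v\over2}\right).
\end{equation}

\subsection{From Token Frequency to Token Predictability}

For $k\ge1$ and $\delta\ge0$, we call a token $v$ \emph{$(k,\delta)$-predictable} if there is a set of contexts $S\subset\Xcal$ such that
$$
\PP(X\in S)\le k\,p(v)\qquad{\rm and}\qquad p_v(S)\ge1-\delta.
$$
This is a property of the population and does not refer to a model. By Markov's inequality, the set $S=\{x:p(v|x)\ge1/k\}$ always meets the first requirement. Hence $v$ is $(k,\delta)$-predictable with $\delta=\PP\{p(v|X)<1/k\mid V=v\}$.

Two cases are worth noting. Taking $S=\Xcal$ shows that every token is $(1/p(v),0)$-predictable, so $k$ never needs to exceed the inverse frequency. At the other extreme, suppose that all nonzero conditional probabilities are at least $1/k$, as in the generation analysis of \cite{wang2026}. Then every token is $(k,0)$-predictable, however rare it is.

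\subsection{Geometry Recovery without Accurate Prediction}

Let $\Ucal={\rm span}\{E_u-E_v:u,v\in\Vcal\}$. Our main result uses three conditions.

\begin{assumption}
\label{asp:main}
The model $(E,\beta,\Theta)$ satisfies the following.
\begin{enumerate}
\item Its loss is at most $\epsilon_p$.
\item There are constants $0<b_\Theta\le B_\Theta<\infty$ such that, for all $e\in{\rm conv}\{E_v:v\in\Vcal\}$ and $w\in\Ucal$,
\begin{equation}
\label{eq:curv}
b_\Theta^2\|w\|^2\le w^T\nabla^2A(e)w\le B_\Theta^2\|w\|^2.
\end{equation}
\item It is a local minimizer of $\Lcal$.
\end{enumerate}
\end{assumption}

The first two conditions are those of \cite{wang2026}, but $\epsilon_p$ is not required to be small. The third says that the model has been trained. The embeddings in that paper are also introduced as minimizers of the population loss, although its theorem uses only the value of the loss. Local minimality carries much more information about an individual token than this value does.

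\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{asp:main} holds. Let $v_1\ne v_2$ be $(k,\delta)$-predictable, and put
$$
p_m=\min\{p(v_1),p(v_2)\},\qquad \rho=\delta+{4B_\Theta\over b_\Theta}\sqrt{k\log(d/p_m)\over s-1},\qquad \Rcal=\min\left\{\sqrt{\epsilon_p\over p_m},\,2\sqrt\rho\right\}.
$$
Then
$$
\sqrt{\Gamma_h(v_1,v_2)}\le\sqrt{1-\exp\left(-{B_\Theta^2\over8}\|E_{v_1}-E_{v_2}\|^2\right)}+\Rcal
$$
and
$$
\sqrt{\Gamma_h(v_1,v_2)}\ge\sqrt{1-\exp\left(-{b_\Theta^2\over8}\|E_{v_1}-E_{v_2}\|^2\right)}-\Rcal.
$$
If instead $\beta$ is held fixed, for example at zero, and the model is a local minimizer over $(E,\Theta)$, then both inequalities hold for every pair of tokens with $k=1/p_m$ and $\delta=0$.
\end{theorem}

The remainder in Theorem~\ref{thm:main} is never larger than the earlier one. To see the size of the gain, let $B_\Theta/b_\Theta$ be bounded and let $p_m$ be at least a fixed negative power of $d$. The earlier remainder vanishes only if $\epsilon_p=o(p_m)$. The new one vanishes as soon as $\delta\to0$ and $s/(k\log d)\to\infty$, even if the loss stays bounded away from zero. Section~\ref{sc:optimal} exhibits local minimizers in this regime.

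The frequency cancels for the following reason. Suppose the model misplaces the contexts of $v$. We can move $E_v$ in a direction $w$ and, at the same time, move the representations of the affected contexts along $\pm w$. The resulting gain is proportional to $p(v)$. The cost of moving $E_v$ is also proportional to $p(v)$, and the contexts being moved have total mass at most $kp(v)$. Their cost per unit mass is the variance of $w^TE_U$ for $U\sim\hat p(\cdot|x)$. We show that these variances, summed over orthogonal directions, are only logarithmically large on average. In high dimension some direction is therefore cheap, and a local minimizer cannot leave a large error uncorrected.

\subsection{Token-Wise Accuracy under Approximate Minimality}

When the population has exact zeros, the loss need not have a local minimizer at finite parameters. It is therefore useful to allow some negative curvature. In analogy with the approximate concave points of \cite{mei2017}, we call a model \emph{$\gamma$-stable}, for $\gamma\ge0$, if for all directions $(\dot E,\dot\Theta)$,
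$$
{d^2\over dt^2}\Lcal(E+t\dot E,\beta,\Theta+t\dot\Theta)\Big|_{t=0}\ge-\gamma\left(\sum_vp(v)\|\dot E_v\|^2+\EE\|\dot\Theta(X)\|^2\right).
$$
Local minimizers are $0$-stable. For $\gamma>0$, the penalized loss
$$
\Lcal+{\gamma\over2}\left(\EE\|E_V\|^2+\EE\|\Theta(X)\|^2\right)
$$
attains its minimum for every population, and all its local minimizers are $\gamma$-stable. They also satisfy $\hat p(v)=p(v)$, because $\partial\Lcal/\partial\beta_v=\hat p(v)-p(v)$.

\begin{theorem}
\label{thm:token}
Suppose the model is $\gamma$-stable and $v$ is $(k,\delta)$-predictable. Then the total variation distance satisfies
$$
\TV(p_v,\hat p_v)\le\min\left\{\sqrt{k\Lambda_v}+\delta+\left(1-{p(v)\over\hat p(v)}\right)_+,\ \sqrt{\Lambda_v\over p(v)}\right\}
$$
for each of the following choices of $\Lambda_v$.
\begin{enumerate}
\item[(a)] If \eqref{eq:curv} holds, with the upper bound valid for all $w\in\RR^s$ when $\gamma>0$, then
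$$
\Lambda_v=(2B_\Theta^2+\gamma)\left({8\log(d/p(v))\over b_\Theta^2(s-1)}+\gamma\right).
$$
\item[(b)] If $\|\Theta(x)\|\le R_\Theta$ and $\|E_u\|\le R_E$ for all $x$ and $u$, then
$$
\Lambda_v=\left({2R_\Theta^2\over s-1}+\gamma\right)\left({2R_E^2\over s-1}+\gamma\right).
$$
\item[(c)] If $\gamma=0$ and $\hat p(u|x)\ge e^{-R_L}$ for all $u$ and $x$, then $\Lambda_v=R_L^2/(s-1)$.
\end{enumerate}
\end{theorem}

Since $H^2\le\TV$, the triangle inequality and \eqref{eq:jensen} give
\begin{equation}
\label{eq:transfer}
\left|\sqrt{\Gamma_h(v_1,v_2)}-\sqrt{1-e^{-J(v_1,v_2)}}\right|\le\sum_{i=1}^2H(p_{v_i},\hat p_{v_i})\le\sum_{i=1}^2\sqrt{\TV(p_{v_i},\hat p_{v_i})}.
\end{equation}
Part (a) therefore extends Theorem~\ref{thm:main} to approximate minimizers. Parts (b) and (c) show that the contextual geometry of predictable tokens can be read from the Jensen gap $J$ with no curvature condition. In those cases curvature is needed only to pass from $J$ to Euclidean distance.

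\subsection{Exact Equivalence Collapse}

\cite{wang2026} shows that tokens with the same contextual distribution have equal embeddings when $\epsilon_p=0$. At a trained model this conclusion needs neither accuracy nor predictability. Let $\sigma_v^2$ be the largest eigenvalue of the covariance of $\Theta$ under $p_v$, so that $\sigma_v\le\max_x\|\Theta(x)\|$.

\begin{theorem}
\label{thm:collapse}
Suppose the lower bound in \eqref{eq:curv} holds and the gradient of $\Lcal$ in $(E_v,\beta_v)$ vanishes for $v=v_1,v_2$. Then, with $\Gamma_h=\Gamma_h(v_1,v_2)$,
$$
b_\Theta^2(1-\Gamma_h)\|E_{v_1}-E_{v_2}\|\le(\sigma_{v_1}+\sigma_{v_2})\sqrt{\Gamma_h(2-\Gamma_h)}.
$$
In particular, $\Gamma_h(v_1,v_2)=0$ implies $E_{v_1}=E_{v_2}$.
\end{theorem}

The proof is a short combination of the classical moment equations of an exponential family \citep{efron2023} with the mean--variance bound for the Hellinger distance of \cite{nishiyama2020}. Theorems~\ref{thm:main} and \ref{thm:collapse} thus assign different causes to the two halves of geometry recovery. First-order conditions bring equivalent tokens together. Second-order conditions, in a sufficiently large dimension, keep different tokens apart.

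\section{Optimality of the Remainder}
\label{sc:optimal}

When $E_{v_1}=E_{v_2}$, Theorem~\ref{thm:main} gives $\Gamma_h(v_1,v_2)\le4\rho$. Its proof passes from total variation to Hellinger distance, which often loses a square root, and it bounds a variance by a logarithm. Is either step wasteful? The next theorem shows that neither is.

\begin{theorem}
\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $s\ge4$, $4\le k\le s$, and $e^{-s}\le p_0\le1/(2s)$. There exist a population with $\log d\le C\log(1/p_0)$ and a local minimizer $(E,\beta,\Theta)$ of dimension $s$ such that:
\begin{enumerate}
\item Condition \eqref{eq:curv} holds with $b_\Theta=1/4$ and $B_\Theta\le C$, and $\Lcal(E,\beta,\Theta)\ge1/20$.
\item Two tokens $v_1,v_2$ of frequency $p_0$ are $(k,p_0)$-predictable and satisfy
$$
E_{v_1}=E_{v_2}\qquad{\rm and}\qquad\Gamma_h(v_1,v_2)\ge c\min\left\{1,\sqrt{k\log(d/p_0)\over s}\right\}.
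$$
\end{enumerate}
\end{theorem}

Because $\delta=p_0\le1/(2s)$ is of smaller order, this matches $\min\{1,4\rho\}$ up to a universal constant, jointly in $k$, $s$, and the logarithm. The construction also shows that Theorem~\ref{thm:main} applies where the earlier bound does not. With $k=4$, $p_0=e^{-\sqrt s}$, and $s\to\infty$, the quantity $\sqrt{\epsilon_p/p_m}$ diverges while $\Rcal$ tends to zero.

One may ask whether better optimization removes the need for a large dimension. The linear dependence on $k$ persists at global minimizers.

\begin{theorem}
\label{thm:global}
There is a universal constant $C$ such that the following holds for all $s\ge2$ and $k\ge Cs$. There exist a population and a global minimizer of dimension $s$, satisfying \eqref{eq:curv} with $b_\Theta=1/\cosh1$ and $B_\Theta=1$, at which two $(k,0)$-predictable tokens have $E_{v_1}=E_{v_2}$ and $\Gamma_h(v_1,v_2)=1$.
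\end{theorem}

In both constructions, the two tokens are distinguished by a feature of the context that the model does not encode. Every direction of the representation space is already used by other tokens, and encoding the missing feature would cost more than it gains.

\section{Downstream Guarantee for Community Recovery}
\label{sc:downstream}

Let a set of tokens $\Vcal_0\subset\Vcal$ be partitioned into $K$ communities. Following \cite{wang2026}, suppose that $\sqrt{\Gamma_h}\le g_w$ within communities and $\sqrt{\Gamma_h}\ge g_b$ between them. Write $p_{\min}=\min_{v\in\Vcal_0}p(v)$ and $\kappa=B_\Theta/b_\Theta$.

\begin{corollary}
\label{cor:cluster}
Suppose Assumption~\ref{asp:main} holds and $g=(g_b-\kappa g_w)/(1+\kappa)>0$. If every token in $\Vcal_0$ is $(k,g^2/8)$-predictable and
$$
s-1>{1024\,\kappa^2\over g^4}\,k\log{d\over p_{\min}},
$$
then single-linkage clustering of $\{E_v:v\in\Vcal_0\}$ into $K$ groups recovers the communities exactly.
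\end{corollary}

The spectral-clustering guarantee in Theorem~5 of \cite{wang2026} assumes $g_b>\sqrt{\epsilon_p/p_{\min}}$ on the whole vocabulary, which forces $\epsilon_p<1/d$. Corollary~\ref{cor:cluster} has no condition on the loss. It also applies to a predictable part of the vocabulary when the remaining tokens are fitted poorly.

\section{Concluding Remarks}
\label{sc:conclusion}

At the population level, rarity alone does not prevent token prediction from recovering the geometry of a token. What matters at a local minimizer is how predictable the token is, relative to the embedding dimension. Under bounded curvature, the critical dimension is of order $k\log(d/p_m)$, and Theorems~\ref{thm:main} and \ref{thm:lower} determine the worst-case error beyond it up to a constant.

The analysis has limits. It concerns the population loss and an unrestricted encoder, and with a finite corpus a token must still be observed often enough. The tolerance $\gamma$ is measured in a frequency-weighted norm, so an unweighted penalty on the embeddings corresponds to a larger tolerance for rare tokens. The numerical constants have not been optimized. Finally, the exponent and the logarithm are shown to be optimal over local minimizers, and we do not know whether they can be improved at global minimizers.

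\begin{appendices}
\section{Proof}

Throughout, $r_v(x)=p(v|x)-\hat p(v|x)$ and $\bar p(v)=\max\{p(v),\hat p(v)\}$. We write $\Sigma(x)$ for the covariance matrix of $E_U$ when $U\sim\hat p(\cdot|x)$, and $\tau(x)=\tr\,\Sigma(x)$.

\subsection{Proof of Theorem~\ref{thm:main}}

Taylor's theorem at the midpoint of $E_u$ and $E_v$, together with \eqref{eq:curv}, gives
\begin{equation}
\label{eq:gap}
{b_\Theta^2\over8}\|E_u-E_v\|^2\le J(u,v)\le{B_\Theta^2\over8}\|E_u-E_v\|^2.
\end{equation}
By \eqref{eq:transfer}, it suffices to show $H_1+H_2\le\Rcal$, where $H_i=H(p_{v_i},\hat p_{v_i})$.

The first entry of $\Rcal$ is obtained as in \cite{wang2026}. The chain rule gives $\sum_vp(v)\KL(p_v;\hat p_v)\le\epsilon_p$. Since $2H^2\le\KL$, we have $(H_1+H_2)^2\le2H_1^2+2H_2^2\le\epsilon_p/p_m$.

For the second entry, a local minimizer is $0$-stable and satisfies $\hat p(v)=p(v)$. Theorem~\ref{thm:token}(a), proved next, applies with
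$$
\Lambda_{v_i}\le{16B_\Theta^2\log(d/p_m)\over b_\Theta^2(s-1)}.
$$
Its first bound gives $H_i^2\le\TV(p_{v_i},\hat p_{v_i})\le\rho$. If $\beta$ is fixed, the model is still $0$-stable, and its second bound gives the same conclusion with $k=1/p_m$ and $\delta=0$. \qed

\subsection{Proof of Theorem~\ref{thm:token}}

We first show that, for every $k\ge1$ and every $S$ with $\PP(X\in S)\le kp(v)$,
\begin{equation}
\label{eq:key}
\EE\left[|r_v(X)|\bI(X\in S)\right]\le\bar p(v)\sqrt{k\Lambda_v}.
\end{equation}
Lemma~\ref{lm:hessian}, with $g(x)={\rm sign}(r_v(x))\bI(x\in S)$, bounds the square of the left side by
\begin{equation}
\label{eq:product}
\bar p(v)(2\bar B_v^2+\gamma)\left({2\EE[\tau(X)\bI(X\in S)]\over s-1}+\gamma kp(v)\right),
\end{equation}
where $\bar B_v^2=\min\{\lambda_{\max}(\nabla^2A(E_v)),\ \tr\,\nabla^2A(E_v)/(s-1)\}$.

\emph{Case (a).} If $\gamma=0$ and $\Ucal\ne\RR^s$, then $r_v=0$ by Lemma~\ref{lm:hessian}. Otherwise $\bar B_v^2\le B_\Theta^2$. Put $t=\PP(X\in S)$, which we may assume positive. Lemma~\ref{lm:posterior} gives
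$$
\EE[\tau(X)\bI(X\in S)]\le{4\over b_\Theta^2}\,t\log{d\over t}\le{4\over b_\Theta^2}\,kp(v)\log{d\over p(v)}.
$$
The last step is immediate if $t\ge p(v)$. If $t<p(v)$, it holds because $t\log(d/t)$ increases on $(0,1]$ when $d\ge3$. Substituting in \eqref{eq:product} proves \eqref{eq:key}.

\emph{Case (b).} Substitute $\bar B_v^2\le R_\Theta^2/(s-1)$ and $\tau(x)\le R_E^2$ in \eqref{eq:product}.

\emph{Case (c).} Write $F=\nabla^2A(E_v)$. Fix $x$, and draw $U\sim\hat p(\cdot|x)$ and $X'\sim\hat p_v$ independently. The variable $\log\hat p(U|X')+R_L/2$ has absolute value at most $R_L/2$. Centering it in $U$ and in $X'$ is an orthogonal projection in $L^2$, and the result is $(E_U-\EE E_U)^T(\Theta(X')-\EE\Theta(X'))$. The second moment of this variable is $\tr(F\Sigma(x))$, which is therefore at most $R_L^2/4$.

For $\eta>0$, put $T=(F+\eta I)^{1/2}$ and replace $(E,\Theta)$ by $(TE,T^{-1}\Theta)$. This preserves $\hat p$ and $0$-stability. In the new coordinates $\bar B_v^2\le1$, and $\tau(x)$ becomes $\tr(F\Sigma(x))+\eta\,\tr\,\Sigma(x)$. Applying \eqref{eq:product} and letting $\eta\to0$ proves \eqref{eq:key}.

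It remains to pass to total variation. For every $x$,
$$
\min\{p_v(x),\hat p_v(x)\}\ge{p(x)\min\{p(v|x),\hat p(v|x)\}\over\bar p(v)}.
$$
Summing over $x$ and using $\EE\,r_v=p(v)-\hat p(v)$, we obtain
$$
\TV(p_v,\hat p_v)\le{\bar p(v)-p(v)+\EE(r_v)_+\over\bar p(v)}={\max\{\EE(r_v)_+,\EE(r_v)_-\}\over\bar p(v)}.
$$
For the set $S$ in the definition of predictability, $(r_v)_+\le p(v|\cdot)$ gives
$$
\EE(r_v)_+\le\EE[|r_v|\bI(X\in S)]+\delta p(v).
$$
Together with \eqref{eq:key} and the middle expression, this proves the first bound. The last expression and \eqref{eq:key}, with $S=\Xcal$ and $k=1/p(v)$, prove the second. \qed

\subsection{Supplemental Lemmas for Proof of Theorem~\ref{thm:token}}

\begin{lemma}
\label{lm:hessian}
If the model is $\gamma$-stable, then for every token $v$ and every $g:\Xcal\to\RR$,
$$
\big(\EE[r_v(X)g(X)]\big)^2\le\bar p(v)(2\bar B_v^2+\gamma)\,\EE\left[g(X)^2\left({2\tau(X)\over s-1}+\gamma\right)\right].
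$$
If $\gamma=0$ and $\Ucal\ne\RR^s$, then $r_v=0$.
\end{lemma}

\begin{proof}
Up to a constant, $\Lcal=\EE[\log Z(X)-E_V^T\Theta(X)-\beta_V]$. Its second derivative in the direction $(\dot E,\dot\Theta)$ is
$$
\EE\,\Var_{U\sim\hat p(\cdot|X)}\left(\dot E_U^T\Theta(X)+E_U^T\dot\Theta(X)\right)-2\sum_u\EE\left[r_u(X)\dot E_u^T\dot\Theta(X)\right].
$$
For a unit vector $w$ and $\lambda\in\RR$, take $\dot E_u=\lambda\bI(u=v)w$ and $\dot\Theta(x)=g(x)w$. The variance at $x$ is at most
$$
2\lambda^2\hat p(v|x)(w^T\Theta(x))^2+2g(x)^2w^T\Sigma(x)w.
$$
Stability therefore implies
\begin{equation}
\label{eq:quadratic}
2\lambda\EE[r_vg]\le\lambda^2\bar p(v)\Big(2\sum_x\hat p_v(x)(w^T\Theta(x))^2+\gamma\Big)+\EE\left[g^2\left(2w^T\Sigma(X)w+\gamma\right)\right].
\end{equation}
Choose orthonormal vectors $w_1,\ldots,w_{s-1}$ orthogonal to $\nabla A(E_v)$. For these vectors the sum over $x$ equals $w_i^T\nabla^2A(E_v)w_i$, whose average over $i$ is at most $\bar B_v^2$. Also $\sum_iw_i^T\Sigma(x)w_i\le\tau(x)$. Averaging \eqref{eq:quadratic} over $i$ gives
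$$
2\lambda\EE[r_vg]\le\lambda^2\bar p(v)(2\bar B_v^2+\gamma)+\EE\left[g^2\left({2\tau\over s-1}+\gamma\right)\right]
$$
for all $\lambda$. The first claim is the discriminant condition for this inequality.

If $\gamma=0$ and $w\perp\Ucal$, the last term in \eqref{eq:quadratic} vanishes. Taking $g=r_v$, dividing by $\lambda>0$, and letting $\lambda\to0$ gives $\EE\,r_v^2=0$.
\end{proof}

\begin{lemma}
\label{lm:posterior}
If the lower bound in \eqref{eq:curv} holds, then $\EE\exp(b_\Theta^2\tau(X)/4)\le d$. Consequently, for every nonempty $S\subset\Xcal$,
$$
\EE[\tau(X)\mid X\in S]\le{4\over b_\Theta^2}\log{d\over\PP(X\in S)}.
$$
\end{lemma}

\begin{proof}
We have $\tau(x)={1\over2}\sum_{u,u'}\hat p(u|x)\hat p(u'|x)\|E_u-E_{u'}\|^2$. The lower bound in \eqref{eq:gap} and Jensen's inequality give
$$
e^{b_\Theta^2\tau(x)/4}\le\sum_{u,u'}\hat p(u|x)\hat p(u'|x)e^{J(u,u')}\le\sum_{u,u'}\sqrt{\hat p(u|x)\hat p(u'|x)}\,e^{J(u,u')}.
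$$
By \eqref{eq:jensen}, $\EE\sqrt{\hat p(u|X)\hat p(u'|X)}=\sqrt{\hat p(u)\hat p(u')}\,e^{-J(u,u')}$. The expectation of the right side is thus $(\sum_u\sqrt{\hat p(u)})^2\le d$. The second claim follows from Jensen's inequality conditionally on $X\in S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

Let $\mu_v=\sum_xp_v(x)\Theta(x)$. The derivatives of $\Lcal$ in $\beta_v$ and $E_v$ are $\hat p(v)-p(v)$ and $\hat p(v)\nabla A(E_v)-p(v)\mu_v$. Hence $\mu_{v_i}=\nabla A(E_{v_i})$ for $i=1,2$.

We may assume $E_{v_1}\ne E_{v_2}$. Let $w$ be the unit vector along $E_{v_1}-E_{v_2}$, and put $f=w^T\Theta$ and $m_i=w^T\mu_{v_i}$. Integrating \eqref{eq:curv} along the segment gives $m_1-m_2\ge b_\Theta^2\|E_{v_1}-E_{v_2}\|$.

The vectors $\phi_i=\sqrt{p_{v_i}}\in\RR^{\Xcal}$ have unit norm and inner product $1-\Gamma_h$. Therefore
$$
(1-\Gamma_h)(m_1-m_2)=\langle\phi_1,(f-m_2)\phi_2\rangle-\langle(f-m_1)\phi_1,\phi_2\rangle.
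$$
The vector $(f-m_i)\phi_i$ is orthogonal to $\phi_i$ and has norm at most $\sigma_{v_i}$. The component of either $\phi_i$ orthogonal to the other has norm $\sqrt{\Gamma_h(2-\Gamma_h)}$. The Cauchy--Schwarz inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first build a joint distribution $Q$ that a softmax model fits exactly. We then add hidden signs to the context, which distinguish tokens with equal embeddings. Lemma~\ref{lm:signs} shows that the model remains a local minimizer. Put
$$
a=\sqrt{\log(1/p_0)\over s},\qquad\alpha={kp_0\over4},\qquad N=\left\lceil\sqrt{8\log(10/p_0)}\right\rceil.
$$
Then $p_0\le1/s\le a^2\le1$, $p_0\le\alpha\le1/8$, and $N\ge6$.

\emph{Step 1: the exponential family.} For $t\in[-N,N]$, let $\varphi_t$ be the distribution on $\{-N,\ldots,N\}$ proportional to $e^{-(y-t)^2/2}$. Two adjacent atoms lie within distance one of $t$. The normalizing constant thus lies between $2e^{-1/2}>1$ and $1+\sqrt{2\pi}<4$, and each of these two atoms has mass at least $e^{-1/2}/4$. It follows that the variance of $\varphi_t$ lies between $1/16$ and a universal constant. Moreover, the mass at distance at least $N/2$ on a given side of $t$ is at most
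\begin{equation}
\label{eq:tail}
\sum_{i\ge0}e^{-(N/2+i)^2/2}\le2e^{-N^2/8}\le p_0.
\end{equation}

Let $\Zcal=\{-N,\ldots,N\}\times\{\pm1\}^{s-1}$, write $z=(y,\zeta_2,\ldots,\zeta_s)$, and set $\Theta(z)=z$. For $h$ in the box $[-N,N]\times[-1,1]^{s-1}$, define
$$
f_h(z)=\varphi_{h_1}(y)\prod_{i=2}^s{e^{h_i\zeta_i}\over2\cosh h_i}=e^{h^Tz-A_0(h)}e^{-y^2/2},
$$
where $A_0$ is the log-normalizer. Given embeddings in this box and a positive probability vector $(q_v)$, put $Q(v,z)=q_vf_{E_v}(z)$. Then $Q(v|z)$ is the softmax model with $\beta_v=\log q_v-A_0(E_v)$, and its function $A$ equals $A_0$. The Hessian of $A_0$ is diagonal, and its entries are the variance of $\varphi_{h_1}$ and the numbers $1/\cosh^2h_i$. Hence \eqref{eq:curv} holds for all $w\in\RR^s$, with $b_\Theta=1/4$ and a universal $B_\Theta$.

\emph{Step 2: the vocabulary.} Set
$$
n=\left\lceil{8e^4(s+1)^2\over p_0}\right\rceil,\qquad M=\left\lceil{10\cdot2^{11}e^{(N+1)^2/2}\over\alpha a^2}\right\rceil,\qquad\theta=10^{-3}\min\{1,a\sqrt k\}.
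$$
We have $\varphi_0(0)\ge1/4>\theta$ and $\varphi_N(0)\le e^{-N^2/2}\le(p_0/10)^4<\theta$. By continuity, $\varphi_{t_0}(0)=\theta$ for some $t_0\in[0,N]$. Since $e^{a^2s}=1/p_0$, Lemma~\ref{lm:anchors} supplies vectors $\omega_1,\ldots,\omega_n\in\{\pm1\}^s$ and a set $G$ containing at least half of $\{\pm1\}^{s-1}$. The vocabulary consists of:
\begin{enumerate}
\item $n$ anchor tokens, with embeddings $a\omega_l$ and mass $\alpha/n$ each;
\item the pair $(u_0,u_0')=(v_1,v_2)$, with embedding $(t_0,0,\ldots,0)$ and mass $q_0=p_0$ each;
\item $M$ pairs $(u_j,u_j')$, with embedding $(-N,0,\ldots,0)$ and mass $q_j=(1-\alpha-2p_0)/(2M)$ per token.
\end{enumerate}
Thus $d=n+2+2M$. Each of $\log s$, $N^2$, $\log(1/\alpha)$, and $\log(1/a^2)$ is at most a constant multiple of $\log(1/p_0)$, so $\log d\le C\log(1/p_0)$.

\emph{Step 3: local minimality.} Define
\begin{equation}
\label{eq:nu}
\nu(z)=\min_{\|w\|=1,\ t\in\RR}\ \sum_vQ(v,z)(w^TE_v-t)^2.
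\end{equation}
Keep only the anchors in this sum and use $\varphi_{\pm a}(y)\ge e^{-(|y|+1)^2/2}/4$. Lemma~\ref{lm:anchors} then gives
$$
\nu(y,\zeta)\ge{\alpha a^2\over20}\,e^{-(|y|+1)^2/2}\,2^{1-s},\qquad\zeta\in G.
$$
Let $T_0=\{0\}\times G$ and $T_j=\{-N\}\times G$ for $j\ge1$, and write $f_j$ for the distribution $f_{E_{u_j}}$. We have $f_0=\theta2^{1-s}$ on $T_0$ and $f_j\le2^{1-s}$ on $T_j$. Therefore
$$
q_0\sum_{z\in T_0}{f_0(z)^2\over\nu(z)}\le{80e^{1/2}\theta^2\over ka^2}\le2^{-11}
\quad{\rm and}\quad
q_j\sum_{z\in T_j}{f_j(z)^2\over\nu(z)}\le{10e^{(N+1)^2/2}\over M\alpha a^2}\le2^{-11}.
$$
Lemma~\ref{lm:signs} now yields a population for which the model is a local minimizer. The joint distribution of $(V,z)$ is still $Q$, and $A$ is unchanged.

\emph{Step 4: the conclusions.} By Lemma~\ref{lm:signs}, $\Gamma_h(v_1,v_2)=f_0(T_0)\ge\theta/2$. Since $\log(d/p_0)\le(C+1)\log(1/p_0)$, this is the stated lower bound. For $j\ge1$ we have $f_j(T_j)\ge1/8$, and $2\sum_{j\ge1}q_j\ge5/8$. The loss is thus at least $5\log2/64>1/20$.

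Finally, let $S$ be the set of contexts with $y>-N/2$. By \eqref{eq:tail}, $\PP(X\in S)\le\alpha+2p_0+p_0\le kp_0$ and $p_{v_i}(S)\ge1-p_0$. Both tokens are therefore $(k,p_0)$-predictable. \qed

\subsection{Supplemental Lemmas for Proof of Theorem~\ref{thm:lower}}

\begin{lemma}
\label{lm:signs}
Let $Q(v,z)$ be a positive distribution on a finite set $\Vcal\times\Zcal$ whose conditional $Q(v|z)$ is the softmax model $(E,\beta,\Theta)$, and define $\nu$ by \eqref{eq:nu}. Let $(u_j,u_j')$, $0\le j\le M$, be disjoint pairs of tokens with a common embedding and bias within each pair. Write $Q(u_j,z)=q_jf_j(z)$, where $f_j$ is a distribution on $\Zcal$. Suppose the covariance of $\Theta$ under each $f_j$ is at least $I/16$. Let $T_j\subset\{z:\nu(z)>0\}$ satisfy
$$
q_j\sum_{z\in T_j}{f_j(z)^2\over\nu(z)}\le2^{-11}.
$$
Define a population with contexts $x=(z,\xi)$, $\xi\in\{\pm1\}^{M+1}$, by
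$$
p(v,z,\xi)=2^{-M-1}Q(v,z)\Big(1+\sum_j\{\bI(v=u_j)-\bI(v=u_j')\}\,\xi_j\,\bI(z\in T_j)\Big).
$$
Then the model with $\Theta(z,\xi)=\Theta(z)$ is a local minimizer. Its loss is $2\log2\sum_jq_jf_j(T_j)$, and $\Gamma_h(u_j,u_j')=f_j(T_j)$.
\end{lemma}

\begin{proof}
The context marginal is $2^{-M-1}Q(z)$. Off $T_j$, the two tokens of pair $j$ have their fitted probabilities. On $T_j$, one has twice its fitted probability and the other has probability zero. This gives the formulas for the loss and for $\Gamma_h$.

Let $(E',\beta',\Theta')$ be a nearby model, where $\Theta'$ may depend on $\xi$. Denote its prediction by $\hat p'$ and the change in the logits by $\Delta(v,x)$. Put
$$
w_j=E'_{u_j}-E'_{u_j'},\qquad h_j(z)=\EE_\xi[\xi_j\Theta'(z,\xi)],\qquad\Upsilon=\EE\,\Var_{U\sim\hat p(\cdot|X)}\Delta(U,X),
$$
where $\EE_\xi$ is the uniform average. The difference $\Delta(u_j,x)-\Delta(u_j',x)$ equals $w_j^T\Theta'(x)$ plus a constant. Since $\sum_vr_v(x)=0$, the change in the loss is exactly
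\begin{equation}
\label{eq:change}
\EE\,\KL\big(\hat p(\cdot|X);\hat p'(\cdot|X)\big)-\sum_jq_j\sum_{z\in T_j}f_j(z)\,w_j^Th_j(z).
\end{equation}
We use three estimates, each valid in a sufficiently small neighborhood of the model.

First, the divergence at $x$ equals $\int_0^1(1-t)\Var_t(\Delta)\,dt$, where $\Var_t$ is the variance under $\hat p(\cdot|x)$ tilted by $e^{t\Delta}$. Since $\Var_t(\Delta)\ge e^{-2\|\Delta\|_\infty}\Var_0(\Delta)$, the first term of \eqref{eq:change} is at least $\Upsilon/4$.

Second, keeping only the variance within the pairs gives
$$
\Upsilon\ge{1\over2}\sum_jq_j\Var_{\hat p_{u_j}}(w_j^T\Theta')\ge{1\over64}\sum_jq_j\|w_j\|^2,
$$
because the covariance of $\Theta'$ under $\hat p_{u_j}$ is at least $I/32$ by continuity.

Third, fix $v$ and $z$, and regard $\Delta(v,z,\xi)-\sum_uQ(u|z)\Delta(u,z,\xi)$ as a function of $\xi$. Its inner product with $\xi_j$ is $(E_v'-\bar E'(z))^Th_j(z)$, where $\bar E'(z)=\sum_uQ(u|z)E_u'$. The $\xi_j$ are orthonormal, so Bessel's inequality gives
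$$
\Upsilon\ge\sum_j\sum_{v,z}Q(v,z)\left\{(E_v'-\bar E'(z))^Th_j(z)\right\}^2\ge{1\over2}\sum_j\sum_{z\in T_j}\nu(z)\|h_j(z)\|^2.
$$
The last step uses the continuity of the smallest eigenvalue in $E'$ and the positivity of $\nu$ on $T_j$.

Two applications of the Cauchy--Schwarz inequality now bound the sum in \eqref{eq:change} by
$$
2^{-11/2}\Big(\sum_jq_j\|w_j\|^2\Big)^{1/2}\Big(\sum_j\sum_{z\in T_j}\nu(z)\|h_j(z)\|^2\Big)^{1/2}\le2^{-11/2}\sqrt{128}\,\Upsilon={\Upsilon\over4}.
$$
Hence \eqref{eq:change} is nonnegative.
\end{proof}

\begin{lemma}
\label{lm:anchors}
Let $0<a\le1$ and $n\ge8e^4(s+1)^2e^{a^2s}$. For $\omega=(\omega^{(1)},\ldots,\omega^{(s)})$ in $\{\pm1\}^s$, put $W(\omega,\zeta)=\prod_{i=2}^s\{e^{a\omega^{(i)}\zeta_i}/\cosh a\}$. There exist $\omega_1,\ldots,\omega_n\in\{\pm1\}^s$ and a set $G$ containing at least half of $\{\pm1\}^{s-1}$ such that
$$
{1\over n}\sum_{l=1}^nW(\omega_l,\zeta)(w^T\omega_l-t)^2\ge{\|w\|^2\over5}\qquad\text{for all }\zeta\in G,\ w\in\RR^s,\ t\in\RR.
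$$
\end{lemma}

\begin{proof}
Fix $\zeta$ and let $\omega$ be uniform. Let $\psi(\omega)\in\RR^{s+1}$ have coordinates $1$, $\omega^{(1)}$, and $(\omega^{(i)}-\zeta_i\tanh a)\cosh a$ for $i\ge2$. These coordinates are bounded by $e$ and are orthonormal under the product distribution with density $W$. Thus $\EE[W\psi\psi^T]=I$. Also $\EE W^2=(1+\tanh^2a)^{s-1}\le e^{a^2s}$. For independent uniform $\omega_l$, it follows that
$$
\EE\Big\|{1\over n}\sum_lW(\omega_l,\zeta)\psi(\omega_l)\psi(\omega_l)^T-I\Big\|_F^2\le{(s+1)^2e^4e^{a^2s}\over n}\le{1\over8}.
$$
By Markov's inequality, the norm is at most $1/2$ with probability at least $1/2$. Averaging over $\zeta$, we find one realization for which this holds on a set $G$ containing at least half of the $\zeta$. Finally, $w^T\omega-t=\tilde w^T\psi(\omega)$ for a vector with $\|\tilde w\|\ge\|w\|/\cosh1$, and $2\cosh^21<5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

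Put $p_0=1/k$, which is at most $1/4$ for large $C$. Let the context $(\zeta,\xi)$ be uniform on $\{\pm1\}^s\times\{\pm1\}$. The tokens are $(i,\pm)$ for $0\le i\le s$, with
$$
p((0,\pm)|x)=p_0(1\pm\xi)\qquad{\rm and}\qquad p((i,\pm)|x)={1-2p_0\over s}\,{e^{\pm\zeta_i}\over2\cosh1},\quad i\ge1.
$$
The two tokens $(0,\pm)$ have frequency $1/k$, so they are $(k,0)$-predictable. Their contexts are disjoint, so $\Gamma_h=1$.

Take $\Theta(x)=\zeta$ and $E_{(0,\pm)}=0$, and let $E_{(i,\pm)}$ be plus or minus the $i$th coordinate vector. Give the tokens $(0,\pm)$ the bias $\log p_0$ and all others the bias $\log\{(1-2p_0)/(2s\cosh1)\}$. Then $Z=1$ and $A(e)=\sum_i\log\cosh e_i$, which gives the curvature bounds. The loss is $2p_0\log2$. We show that no model of dimension $s$ does better.

For any such model, let $g_i(x)$ be half the difference between the logits of $(i,+)$ and $(i,-)$. Put $h=(g_i-\zeta_i)_{i=1}^s$ and $\eta=\EE\|h\|$. Within pair $i\ge1$, the conditional divergence is $\log\cosh g_i-\log\cosh\zeta_i-h_i\tanh\zeta_i$. It is positive for $h_i\ne0$, quadratic near zero, and of linear growth at infinity. It is therefore at least $c_1\chi(h_i)$, where $\chi(t)=\sqrt{1+t^2}-1$ and $c_1>0$ is universal. Subadditivity of $t\mapsto\sqrt{1+t}-1$ and convexity of $\chi$ give $\EE\sum_i\chi(h_i)\ge\chi(\eta)$. By the chain rule,
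$$
\Lcal\ge{c_1\chi(\eta)\over2s}+2p_0\,\EE\left[\log2+\log\cosh g_0-\xi g_0\right].
$$
The expression in brackets is nonnegative. If $\eta\ge1/5$, the first term alone is at least $2p_0\log2$ for large $C$.

Suppose $\eta<1/5$. For $w\in\RR^s$, H\"older's inequality and $\EE(w^T\zeta)^4\le3\|w\|^4$ give $\EE|w^T\zeta|\ge\|w\|/\sqrt3$. Since $w^T\zeta$ is symmetric, for every $t\in\RR$,
\begin{equation}
\label{eq:spread}
\EE|w^T(\zeta+h)+t|\ge(3^{-1/2}-\eta)\|w\|\ge\|w\|/3.
\end{equation}
The $s+1$ functions $g_0,\ldots,g_s$ are affine in an $s$-dimensional representation, so some nontrivial linear combination of them is constant. By \eqref{eq:spread}, this combination involves $g_0$. Hence $g_0=w^T(\zeta+h)+t$ for some $w$ and $t$, and $\EE[\xi g_0]\le\eta\|w\|$. Jensen's inequality and \eqref{eq:spread} give
$$
\EE[\log\cosh g_0-\xi g_0]\ge\log\cosh(\|w\|/3)-\eta\|w\|\ge-9\eta^2.
$$
The last step uses $\sup_u(yu-\log\cosh u)\le y^2$ for $|y|\le1$. This holds because the supremum is the Kullback--Leibler divergence of ${\rm Bernoulli}((1+y)/2)$ from ${\rm Bernoulli}(1/2)$, and $y^2$ is the corresponding $\chi^2$ divergence. As $\chi(\eta)\ge\eta^2/3$,
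$$
\Lcal\ge2p_0\log2+\left({c_1\over6s}-18p_0\right)\eta^2\ge2p_0\log2
$$
when $C$ is large enough. \qed

\subsection{Proof of Corollary~\ref{cor:cluster}}

For every pair in $\Vcal_0$, the condition on $s$ gives $\rho<g^2/4$, and hence $\Rcal<g$. Put $F_t(D)=\sqrt{1-e^{-t^2D/8}}$. Concavity of $u\mapsto1-e^{-u}$ gives $F_{B_\Theta}\le\kappa F_{b_\Theta}$. By Theorem~\ref{thm:main}, $F_{B_\Theta}(D_E)<\kappa(g_w+g)$ within communities and $F_{B_\Theta}(D_E)>g_b-g$ between them. These two thresholds are equal by the definition of $g$. Every within-community distance is therefore smaller than every between-community distance, and single linkage completes all $K$ communities before it merges any two. \qed

\end{appendices}
\end{document}
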